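# Reflected Ghost Samples: A Short Proof of the Pseudo Dyna-Q Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A customer simulator trained on logged data should be accurate under a policy that did not generate the data. The main theorem of Pseudo Dyna-Q (Zou et al., WSDM 2020) bounds the simulator's error by a clipped importance sampling estimate plus terms involving a policy divergence and a capacity $\mathcal Q$. The established route to such bounds is a uniform empirical Bernstein inequality, which rests on concentration of the sample variance.

We give a direct proof from one symmetrization and the inequality $e^a+e^b\le 1+e^{a+b}$ for $a,b\ge0$. No concentration theorem is cited. The published statement leaves $\mathcal Q$ undefined, and with the customary logarithmic covering number it is false in general. We prove the published inequality, constants included, when $\mathcal Q$ is that quantity times an explicit horizon factor. We also show that no smaller factor works, for any horizon and discount.

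## CCS CONCEPTS

• **Information systems** → **Recommender systems**; • **Theory of computation** → *Sample complexity and generalization bounds*.

## KEYWORDS

World Model, Offline Policy Learning, Importance Sampling, Symmetrization

## 1 INTRODUCTION

Training a recommender on live customers is expensive, so its policy is often trained against a simulator fitted to logs. In Pseudo Dyna-Q (PDQ), Zou et al. [13] fit this *world model* by minimizing a loss with clipped importance weights. Their Theorem 3.1 bounds the true error of all world models simultaneously, and it motivates their regularizer.

Two issues arise in proving it. The first is length. The proof in [13] is deferred to an appendix that is not part of the proceedings text, and we have not seen it. The form of the bound matches that of Swaminathan and Joachims [9, Theorem 1], who derive theirs from Maurer and Pontil [7, Theorem 6]. That argument controls a sample variance uniformly over a function class, although no sample variance appears in the PDQ bound.

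The second issue is the statement, which describes $\mathcal Q$ only as a measure of capacity. Its leading term tends to zero as the horizon grows, whereas the sampling error of a discounted sum need not. A correct definition of $\mathcal Q$ has to compensate for this.

We handle both issues with a *reflected ghost sample*. All weighted losses, after a change of sign, lie between $0$ and a common envelope $G$, the clipped weight. We evaluate each such function $g$ on the data and its reflection $G-g$ on an independent copy. Averaging over swaps of the two samples then removes $g$ from the calculation.

Our contributions are the following:

- We prove the PDQ inequality with an explicit capacity, using only the inequalities of Jensen, Hölder and Markov and the exponential series. The whole proof is in Appendices A.1 and A.2.
- We show that the horizon factor in this capacity is exactly optimal.
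- We determine the horizons and discounts for which the inequality holds with the customary capacity. Our proof covers all of them.

## 2 PRELIMINARIES

**Logged interactions.** We use the setting of [13]. Customers $u$, items $i$ and feedback values $f$ range over countable sets. The state is the full history $s_t=(u,i_0,f_0,\dots,i_{t-1},f_{t-1})$. The data are $n\ge2$ independent trajectories $\xi_1,\dots,\xi_n$ of length $T$ from a logging policy $\pi_b$. Shorter sessions are padded with a forced dummy item that contributes nothing to the error. The target policy $\pi$ is fixed, and $\pi_b(i|s)>0$ whenever $\pi(i|s)>0$.

Fix a discount $\gamma\in(0,1)$, a clipping level $c>0$ and $\zeta\in(0,1)$. Sums over $t$ run from $0$ to $T-1$, and unmarked expectations over trajectories are under $\pi_b$. Put

$$H=\sum_t\gamma^t\le\frac1{1-\gamma},\qquad \omega_{0:t}=\prod_{j=0}^t\frac{\pi(i_j|s_j)}{\pi_b(i_j|s_j)}.$$

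**Errors.** A world model $\theta$ has a normalized loss $\Delta_t(\theta)=\Delta_\theta(s_t,i_t,f_t)\in[-1,0]$. Its true error and clipped empirical error are

$$\ell(\theta)=\mathbb E_\pi\sum_t\gamma^t\Delta_t(\theta),\qquad 
\hat\ell^c(\theta)=\frac1n\sum_{k=1}^n\sum_t\gamma^t\min\{\omega^{(k)}_{0:t},c\}\,\Delta^{(k)}_t(\theta).$$

**Divergence.** Let $\rho^t_\pi$ be the law of $(s_t,i_t)$ under $\pi$, and let $R_t=\rho^t_\pi/\rho^t_{\pi_b}$. The divergence of [13] is

$$D=D_f(\pi\|\pi_b)=\sum_t\gamma^td_t,\qquad d_t=\mathbb E[R_t^2-R_t].$$

The probability of a history is a product of policy factors and customer factors, and the customer factors are the same under both policies. Hence $R_t=\omega_{0:t}$, and

$$\ell(\theta)=\sum_t\gamma^t\,\mathbb E[\omega_{0:t}\Delta_t(\theta)],\qquad \mathbb E\,\omega_{0:t}^2=1+d_t.\tag{1}$$

**Capacity.** For a function class $\mathcal G$, let $\mathcal N(\mathcal G)=\mathcal N_\infty(1/n,\mathcal G,2n)$. This is the least $N$ with the following property: given any $2n$ points, there are at most $N$ members of $\mathcal G$ such that every member is within $1/n$ of one of them at all those points. The customary capacity [7, 9], applied to the losses of the reward family, is

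$$\mathcal Q_0=\log(10\mathcal N/\zeta),\qquad \mathcal N=\mathcal N(\{\Delta_\theta\}_\theta).$$

We assume that $D$ and $\mathcal N$ are finite, since the bounds are otherwise trivial.

**The PDQ inequality.** Theorem 3.1 of [13] asserts that, with probability at least $1-\zeta$, every $\theta$ satisfies

$$\ell(\theta)\le\hat\ell^c(\theta)+\sqrt{\frac{18\,((1-\gamma)D+1)\,\mathcal Q}{nT}}+\frac{45\,c\,\mathcal Q}{n-1}.\tag{2}$$

We call a choice of $\mathcal Q$ *valid at* $(T,\gamma)$ if this assertion holds for all environments, policies, model families, $c$, $n$ and $\zeta$.

## 3 ERROR ANALYSIS VIA REFLECTED GHOST SAMPLES

### 3.1 The Error Bound

Because the losses are nonpositive, clipping can only raise the expected estimate. It therefore suffices to control sampling error, whose scale is set by the second moments in Equation (1). This leads to the following bound (proved in Appendix A.2).

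**Theorem 3.1.** *With probability at least $1-\zeta$, every $\theta$ satisfies*

$$\ell(\theta)\le\hat\ell^c(\theta)+\sqrt{\frac{2H(H+D)\,\mathcal Q_0}{n}}+\frac{cH\mathcal Q_0}{n}.\tag{3}$$

*Consequently, the PDQ inequality (2) is valid with $\mathcal Q=\kappa\mathcal Q_0$ for every*

$$\kappa\ \ge\ \kappa^*:=\frac{TH}{9(1-\gamma)}.$$

### 3.2 The Reflection Step

The only obstacle is uniformity in $\theta$. The next lemma removes it (proved in Appendix A.1).

**Lemma 3.2.** *Let $x_1,\dots,x_n$ be i.i.d. on a countable set. Let $\mathcal G$ be a class of functions with $0\le g\le G\le1$ for a fixed function $G$, and put $Z=\sup_{g\in\mathcal G}\sum_k(g(x_k)-\mathbb Eg)$. For $0<\lambda<3/2$,*

$$\mathbb Ee^{\lambda Z}\le\mathcal N(\mathcal G)\exp\!\big(2\lambda+n\psi(\lambda)\,\mathbb EG^2\big),\qquad \psi(\lambda)=\frac{\lambda^2}{2(1-2\lambda/3)}.$$

The idea is that $g(x)+(G-g)(x')$ and its image under the swap $x\leftrightarrow x'$ are nonnegative and have the sum $G(x)+G(x')$. The average of their exponentials is largest when one of them is zero. This extreme case does not involve $g$, and its variance is exactly $\mathbb EG^2$.

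## 4 AN INSTANTIATION THAT ATTAINS THE BOUND

We now show that the factor $\kappa^*$ is forced by the statement.

### 4.1 The Instance

Take one customer, two items and a constant reward. The family consists of one world model that predicts the reward perfectly, so $\Delta_t\equiv-1$ and $\mathcal N=1$.

Fix $d>0$ and $c\ge1+d$. The target policy always recommends the first item. The logging policy recommends it with probability $1/(1+d)$ at time $0$, and always afterwards. All weights along a trajectory then equal a single variable $\omega\in\{0,1+d\}$, with mean $1$ and variance $d$. Writing $\bar\omega$ for its sample mean, we have

$$d_t=d,\qquad D=Hd,\qquad \ell-\hat\ell^c=H(\bar\omega-1).\tag{4}$$

### 4.2 The Lower Bound

The central limit theorem applied to Equation (4) gives the converse of Theorem 3.1 (proved in Appendix A.3).

**Proposition 4.1.** *For every $T$, $\gamma$ and $0<\kappa<\kappa^*$, the choice $\mathcal Q=\kappa\mathcal Q_0$ is not valid at $(T,\gamma)$. This remains so if $45$ is replaced by any number independent of $n$.*

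## 5 ANALYSIS

### 5.1 Readings of the Published Statement

*5.1.1 The Customary Capacity.* By Theorem 3.1 and Proposition 4.1, $\mathcal Q=\mathcal Q_0$ is valid exactly when $\kappa^*\le1$, that is, when

$$T(1-\gamma^T)\le9(1-\gamma)^2.$$

For a concrete failure, take the values $\gamma=0.9$ and $c=5$ used in [13], with $T=20$, $d=1$ and $\zeta=0.05$. By Equation (8) below, the probability that (2) fails tends to a limit above $0.36$. Letting $n$ count transitions does not help, since that only shrinks the bound in this instance.

The failure is not specific to $\mathcal Q_0$. Suppose the capacity of a one-element family is independent of $T$ and is $o(\sqrt n)$. With $d=1$ and $T=n$, both error terms in (2) are $o(n^{-1/2})$. By Equation (4), the failure probability then tends to $1/2$.

*5.1.2 Errors Averaged over Time.* The $T$ in (2) may reflect an intended normalization of $\ell$ and $\hat\ell^c$ by $1/T$. Dividing (3) by $T$ proves that version with $\mathcal Q=\mathcal Q_0$ whenever $\kappa^*\le T^2$, or equivalently $H\le9(1-\gamma)T$. Proposition 4.1 with $\kappa=T^2$ shows that this condition is necessary. It holds for all $T$ if $\gamma\le8/9$, and for $T\ge4$ if $\gamma=0.9$.

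*5.1.3 Covers of Whole Trajectories.* One may instead follow [9] and let $\mathcal N$ cover the weighted trajectory losses, scaled by $1/(cH)$. Theorem 3.1 is unchanged. In the notation of Appendix A.2, apply Lemma 3.2 once to the class $\{\sum_tp_tg_{t,\theta}\}_\theta$. Its envelope $\sum_tp_tG_t$ has second moment at most $v$ by convexity. The resulting supremum satisfies (6) and (7) in place of $\bar Z$, and the rest of the proof is identical.

### 5.2 Comparison of Proofs

Table 1 compares the two routes, counting the work inside cited results.

**Table 1: Ingredients of the two arguments.**

| Task | Empirical Bernstein route [7, 9] | This paper |
|---|---|---|
| Scalar tails | Bennett's inequality | Exponential series and Markov's inequality |
| Sample variance | Self-bounding concentration theorem, a fourth-moment lemma, two tail bounds | Not needed |
| Uniformity | Double sample for two nonlinear functionals, with Lipschitz estimates | Double sample for one sum |
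| Introducing $D$ | A further uniform passage from sample to population variance | Equation (1) |
| Constant multiplying the variance term | 18 | 2 |

The longer route yields a data-dependent variance term, which (2) does not use. Ordinary exponential symmetrization [10] also avoids sample variances. However, it passes to $g(x)-g(x')$, which has twice the variance of $g$, and so it loses a factor approaching $2$ on the instance of Section 4 as $d\to\infty$. Reflection reaches $\kappa^*$ with the same single swap.

## 6 RELATED WORK

*Importance-weighted learning bounds* supply the setting. Clipped weights were analyzed by Ionides [5]. Cortes, Mansour and Mohri [3] related the second moment of the weights to a divergence, as in Equation (1). Wu and Wang [12] and He et al. [4] used this relation for logged bandit feedback. The observation that nonpositive losses make clipping conservative comes from [9], as does the form of $\mathcal Q_0$, which originates in [7].

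*Symmetrization* supplies the method. Ghost samples go back to Vapnik and Chervonenkis [11]. Combining random swaps with Jensen's inequality is standard [10, Lemma 2.3.6], and the series estimate that ends our lemma is the usual one behind Bernstein's inequality [1, Chapter 2]. Catoni [2] sharpened Vapnik–Chervonenkis bounds using exchangeability and larger ghost samples.

The closest recent proofs also apply Jensen's inequality to a ghost sample. Portier [8] obtains relative deviation bounds normalized by first moments, which here would put the clipping level in the leading term in place of $D$. Li, Han and Jun [6, Lemma 21] prove a uniform Bernstein inequality with a separate second moment for each function, optimizing over a grid of parameters. Our common envelope makes a single parameter sufficient. The step we add is the reflection $g\mapsto G-g$ and the resulting exact variance, which we have not found in earlier work.

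## 7 CONCLUSION

The PDQ error bound follows from one swap argument between a loss and its reflection in the importance weight. With the customary capacity, the published inequality is false for general horizons. It becomes true when the capacity is multiplied by $\kappa^*=TH/(9(1-\gamma))$, and by nothing smaller. The dependence on the policy divergence, which motivates the PDQ regularizer, is preserved in Equation (3).

## A APPENDIX

### A.1 Proof of Lemma 3.2

Let $x_1',\dots,x_n'$ be an independent copy of the sample. Put $m=\mathbb EG$ and

$$A_k(g)=g(x_k)+(G-g)(x'_k),\qquad S_k=G(x_k)+G(x'_k),$$

so that $0\le A_k(g)\le S_k$. The mean of $A_k(g)$ over $x_k'$ is $g(x_k)-\mathbb Eg+m$. By Jensen's inequality,

$$\mathbb Ee^{\lambda(Z+nm)}\le\mathbb E\sup_g\prod_ke^{\lambda A_k(g)}.\tag{5}$$

Swapping $x_k$ with $x_k'$ preserves the joint law and turns $A_k$ into $S_k-A_k$. We may therefore average the supremum in (5) over independent fair swaps of the $n$ pairs.

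Fix the $2n$ points and a $1/n$-cover $\mathcal C\subseteq\mathcal G$ on them, with $|\mathcal C|\le\mathcal N(\mathcal G)$. Under any swaps, replacing $g$ by its representative in $\mathcal C$ changes $\sum_kA_k$ by at most $2$. The average is thus at most

$$e^{2\lambda}\sum_{g\in\mathcal C}\prod_k\frac{e^{\lambda A_k(g)}+e^{\lambda(S_k-A_k(g))}}2\ \le\ e^{2\lambda}\,\mathcal N(\mathcal G)\prod_k\frac{1+e^{\lambda S_k}}2,$$

because $(e^a-1)(e^b-1)\ge0$ for $a,b\ge0$. Taking expectations gives

$$\mathbb Ee^{\lambda Z}\le e^{2\lambda}\,\mathcal N(\mathcal G)\,(\mathbb Ee^{\lambda W})^n,\qquad W=BS_1-m,$$

where $B\in\{0,1\}$ is an independent fair coin. We have $\mathbb EW=0$, $|W|\le2$ and $\mathbb EW^2=\frac12\mathbb ES_1^2-m^2=\mathbb EG^2$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,

$$\mathbb Ee^{\lambda W}\le1+\mathbb EG^2\sum_{j\ge2}\frac{\lambda^j2^{j-2}}{j!}\le1+\psi(\lambda)\,\mathbb EG^2\le e^{\psi(\lambda)\mathbb EG^2}.\qquad\blacksquare$$

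### A.2 Proof of Theorem 3.1

Put $p_t=\gamma^t/H$, $G_t=\min\{\omega_{0:t},c\}/c$ and $g_{t,\theta}=-G_t\Delta_t(\theta)$. Then $0\le g_{t,\theta}\le G_t\le1$. Multiplication by $G_t$ does not increase distances, so the class $\{g_{t,\theta}\}_\theta$ has covering number at most $\mathcal N$. Let $Z_t$ be its supremum in Lemma 3.2, with $x_k=\xi_k$.

By Equation (1) and $\Delta_t\le0$, we have $\ell(\theta)\le\mathbb E\hat\ell^c(\theta)$. Hence, for every $\theta$,

$$\ell(\theta)-\hat\ell^c(\theta)\le\frac{cH}n\,\bar Z,\qquad\bar Z=\sum_tp_tZ_t.\tag{6}$$

Equation (1) also gives $\sum_tp_t\mathbb EG_t^2\le v:=(H+D)/(c^2H)$. By Hölder's inequality and Lemma 3.2,

$$\mathbb Ee^{\lambda\bar Z}\le\prod_t\big(\mathbb Ee^{\lambda Z_t}\big)^{p_t}\le\mathcal N e^{2\lambda+nv\psi(\lambda)}.\tag{7}$$

Let $L=\log(\mathcal N/\zeta)$ and choose $1/\lambda=2/3+\sqrt{nv/(2L)}$. By Markov's inequality, with probability at least $1-\zeta$,

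$$\bar Z\le2+\frac{L+nv\psi(\lambda)}\lambda=\sqrt{2nvL}+\frac23L+2\le\sqrt{2nv\mathcal Q_0}+\mathcal Q_0,$$

where the last step uses $\mathcal Q_0=L+\log10>L+2$. Substituting into (6) proves (3).

Finally, for $\kappa\ge\kappa^*$,

$$\frac{18\kappa((1-\gamma)D+1)}T\ge2H\Big(D+\frac1{1-\gamma}\Big)\ge2H(H+D),\qquad45\kappa\ge H.$$

So each error term of (3) is at most the corresponding term of (2) with $\mathcal Q=\kappa\mathcal Q_0$. $\blacksquare$

### A.3 Proof of Proposition 4.1

In the instance of Section 4.1, $\mathcal Q_0=\log(10/\zeta)$ and the last term of (2) is $O(1/n)$. By Equation (4), $\sqrt n(\ell-\hat\ell^c)$ converges in law to a centered normal variable of variance $H^2d$. As $n\to\infty$, the probability that (2) fails therefore tends to

$$1-\Phi\Big(\sqrt{2\beta\log(10/\zeta)}\Big),\qquad
\beta=\frac{9\kappa(1+(1-\gamma)Hd)}{TH^2d}=\frac\kappa{\kappa^*}\Big(1+\frac1{(1-\gamma)Hd}\Big),\tag{8}$$

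where $\Phi$ is the standard normal distribution function.

Since $\kappa<\kappa^*$, we can fix $d$ large enough that $\beta<1$. Because $\log(1-\Phi(z))\sim-z^2/2$ as $z\to\infty$, the limit in (8) equals $\zeta^{\beta+o(1)}$ as $\zeta\to0$. It thus exceeds $\zeta$ for some small $\zeta$. For that $\zeta$ and all large $n$, inequality (2) fails with probability greater than $\zeta$. $\blacksquare$
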